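# How Many Strata Can a Changes-in-Changes Attrition Correction Support?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The changes-in-changes attrition correction identifies the average treatment effect in a stratified experiment when its assumptions hold within strata. We determine how accurately this effect can be estimated. There are $K$ strata, each with $m$ treated and $m$ control units, so $n=2mK$. Response rates are bounded away from zero. Within each stratum and arm, the respondents' outcome quantile function has Hölder smoothness $1+\alpha$ and the density of the attritors' ranks has smoothness $\beta$, with uniformly bounded norms. For all $\alpha,\beta\ge0$, with $s=\alpha+\beta$, the minimax root mean squared error has exact order
$$n^{-1/2}+\{m\min(m,\log(eK))\}^{-(1+s)/2}.$$
The lower bound holds even if the response mechanism is known and unaffected by treatment. Root-$n$ estimation is possible if and only if $K=O(n^{s/(1+s)}\log n)$ when $s>0$, and if and only if $K$ is bounded when $s=0$. An explicit correction attains the rate. The usual stratum-by-stratum correction does not in general.

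## 1 Introduction

Stratification is a routine feature of field experiments, and so is attrition. Ghanem, Hirshleifer, Kédagni and Ortiz-Becerra (2024), henceforth GHKO, use a baseline outcome to remove attrition bias under an extension of the changes-in-changes (CiC) assumptions of Athey and Imbens (2006). For stratified designs and discrete covariates, one option they give is to apply the correction within each stratum (their Remarks 3 and 4). Outcome trends may then differ freely across strata. They advise weighing the number of strata against the sample size. They leave open how many strata a sample can support, and whether a better estimator could support more.

We answer both questions for $K$ strata with $m$ units per arm. We maintain the CiC assumptions within strata, bound response rates away from zero, and let $s\ge0$ measure the combined smoothness of the outcome and response models. The smallest attainable worst-case error for the average treatment effect (ATE) is then of order
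$$r(m,K)=\frac1{\sqrt{2mK}}+\frac{1}{\{m\min(m,\log(eK))\}^{(1+s)/2}}.\tag{1}$$
The second term is the price of the correction. Suppose we assume only Lipschitz quantile functions and a bounded density for the attritors' ranks, so that $s=0$. Then $K$ strata are worth at most about $\log K$ strata. For every $s$, if $m$ stays fixed, no estimator is uniformly consistent as strata are added.

The lower bound comes from an example. CiC must align an attritor's baseline rank with a follow-up rank, and a small stratum reveals this alignment only approximately. We let the outcome function and the response probability oscillate at the same frequency, so that a slight misalignment reverses the sign of the treatment effect. In the example, the response mechanism is known, attrition is the same in both arms, and no unit's rank changes by more than a prescribed positive amount.

The upper bound comes from a modified imputation rule. Before the respondents' order statistics are assigned to attritors, they are multiplied by an explicit matrix that undoes part of the blurring of ranks. We also show that the unmodified correction can be uniformly root-$n$ consistent only if $K=O(\sqrt n)$, however smooth the model. With $s=2$, for instance, the modified correction supports $K$ of order $n^{2/3}\log n$.

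This paper adds to work on CiC estimation with covariates. Athey and Imbens (2006) obtain root-$n$ limits with a fixed number of cells, and Melly and Santangelo (2015) use linear quantile regressions. Sun and Tchetgen Tchetgen (2025) obtain efficiency when nuisance functions are estimated faster than $n^{-1/4}$. With a separate quantile map in each stratum, estimated at rate $m^{-1/2}$, this requires $K=o(\sqrt n)$. Zeng et al. (2024) give lower bounds for many discrete covariates under unconfoundedness. We know of no earlier minimax rate for CiC estimation with many strata.

Several of our tools are borrowed. Moment-matching priors go back to Lepski, Nemirovski and Spokoiny (1999). The scale $\{m\min(m,\log K)\}^{-1/2}$ is familiar from binomial mixtures (Vinayak et al., 2019). We expand quantile functions in L-moments (Hosking, 1990), which Schindl et al. (2026) use to relax difference-in-differences and CiC assumptions. The operator we invert was diagonalized by Derriennic (1981). Lee and Kennedy (2026) use this inversion for binomial counts, and arXiv:2612.35086 applies it to order statistics. What is new here is the oscillating attrition model, the use of the inversion for a product of two unknown rank functions, and a variance bound that preserves the root-$n$ rate up to the exact threshold.

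Section 2 presents the model and the two bounds. Section 3 compares them with existing corrections, and Section 4 concludes. Proofs are collected in the appendix.

## 2 Attrition Corrections with Many Strata

### 2.1 The Model and Parameter of Interest

Let $S\in\{1,\dots,K\}$ denote the stratum, $G$ the treatment group, and $R=R(G)$ response at follow-up. The baseline outcome $Y_0$ is always observed. The follow-up outcome $Y_1=Y_1(G)$ is observed when $R=1$. A *cell* $(d,k)$ consists of the units with $G=d$ and $S=k$. We observe $m$ i.i.d. units from each cell, independently across cells. The parameter of interest is
$$\theta=\frac1K\sum_{k=1}^K(\theta_{1k}-\theta_{0k}),\qquad \theta_{dk}=E[Y_1(d)\mid S=k].$$

**Assumption 1** (CiC within Strata).

1. In stratum $k$, $Y_0=\mu_{0k}(U_0)$ and $Y_1(d)=\mu_{1k}(d,U_1)$. These functions are strictly increasing in the scalar unobservable.
2. $U_0\mid G,R,S\overset d=U_1\mid G,R,S$.
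3. In each cell, the respondents' distribution function of $U_0$ is continuous. It is strictly increasing on an interval that contains the respondents' and the attritors' supports.
4. $(U_0,U_1,R(0),R(1))\perp G\mid S$.

These are GHKO's conditions for the ATE under random assignment, imposed stratum by stratum. Fix a cell and drop its subscripts. Let $V_t$ be the *rank* of $U_t$, that is, the respondents' distribution function evaluated at $U_t$. Among respondents, $V_0$ and $V_1$ are uniform. Among attritors they have a common distribution, whose density we denote by $w$. We have $Y_1=Q(V_1)$, where $Q$ is the quantile function of the respondents' follow-up outcome. With response rate $p$, GHKO's identification formula reads
$$\theta_{dk}=p\int_0^1Q(u)\,du+(1-p)\int_0^1Q(u)w(u)\,du.\tag{2}$$

For $f$ on $[0,1]$, let $\|f\|_0=\sup|f|$. For $\nu>0$, put $i=\lceil\nu\rceil-1$. Let $\|f\|_\nu$ be the largest of $\sup|f|,\dots,\sup|f^{(i)}|$ and the Hölder constant of order $\nu-i$ of $f^{(i)}$.

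**Assumption 2** (Regularity). In every cell, $p\ge1-\delta$, the density $w$ exists, $\|Q\|_{1+\alpha}\le B$ and $\|w\|_\beta\le B$.

The constants $\alpha,\beta\ge0$, $B\ge2$ and $\delta\in(0,1)$ are fixed throughout, and $s=\alpha+\beta$. Taking $\beta=0$ imposes no smoothness on response. We do not restrict the dependence between $U_0$ and $U_1$, or how the model varies across strata.

Let $\mathcal P$ be the set of models that satisfy both assumptions, and define the minimax error
$$\mathcal R(m,K)=\inf_{\hat\theta}\sup_{\mathcal P}\{E(\hat\theta-\theta)^2\}^{1/2}.$$
The letters $c$ and $C$ denote positive constants that do not depend on $m$ or $K$.

### 2.2 A Lower Bound

We begin with the example behind the lower bound. Write $\mathrm{id}$ for the identity function.

**Example 1.** Fix $\tau\in(0,1]$. Divide $[0,1]$ into blocks of equal length $h\le\tau$, and let $u_0=h/2$. Choose three infinitely differentiable functions:

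- $\chi_1$ equals one for $|u-u_0|\le h/8$ and zero for $|u-u_0|\ge h/4$.
- $\chi_2$ equals one near $u_0$ and zero for $|u-u_0|\ge h/16$.
- $H$ is supported in $(0,h)$, equals one for $|u-u_0|\le h/4$, and integrates to zero.

Take $\chi_1$ and $\chi_2$ to be $[0,1]$-valued and symmetric about $u_0$. For a frequency $\omega\ge1$ and a small constant $a>0$, set
$$\phi(u)=a\omega^{-1-\alpha}\chi_1(u)\sin\{\omega(u-u_0)\},\qquad \psi(u)=a\omega^{-\beta}\chi_2(u)\sin\{\omega(u-u_0)\}.$$

Let $R(0)=R(1)$ equal one with probability $1-\delta$. Independently, draw a block uniformly at random. Then draw $U_0$ and $U_1$ independently from that block. They are uniform for respondents and have density proportional to $w=1+\psi$ for attritors. The outcomes are
$$Y_0=U_0,\qquad Y_1(0)=U_1,\qquad Y_1(1)=Q_\eta(U_1),\qquad Q_\eta=(\mathrm{id}+\phi)\circ(\mathrm{id}+\eta H)^{-1}.$$
The only unknown is the small number $\eta$, which may vary across strata. The appendix shows that the stratum's average treatment effect is
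$$\varepsilon(\omega)\cos(\omega\eta),\qquad\text{where }\varepsilon(\omega)\ge c\,\omega^{-1-s}.\tag{3}$$
Changing $\eta$ by $\pi/\omega$ therefore reverses the effect, while changing the density of an observation by only $O(1/\omega)$. $\square$

**Proposition 1** (Lower Bound). *Fix $\tau\in(0,1]$. There is $c>0$, depending only on $\alpha,\beta,\delta,\tau$, such that the following hold.*

1. *For all $m,K\ge1$, $\mathcal R(m,K)\ge c\,r(m,K)$. The bound already holds over a submodel, which may depend on $(m,K)$, with these properties:*
   - *everything is known except the treated outcome functions $\mu_{1k}(1,\cdot)$;*
   - *$R(0)=R(1)$, and $(U_0,U_1)$ is exchangeable given $R$;*
   - *$|V_1-V_0|\le\tau$ for every unit;*
   - *$Q'$ and $w$ take values in $[1/2,3/2]$.*
2. *For every $m$, there are two distributions over strata of this kind and a number $\varepsilon_m\ge cm^{-1-s}$ with the following property. If strata are drawn independently from either distribution, the observed data have the same law for every $K$. Yet the average effect is $\varepsilon_m$ in every stratum under the first distribution, and $-\varepsilon_m$ in every stratum under the second.*

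The first part shows that several natural additional restrictions cannot improve the rate. One of them is a randomized version of the symmetric response model in GHKO's Corollary 1. The second part shows that the limit is one of identification when strata are small. The sign of the ATE can remain unknown with infinitely many strata.

### 2.3 A Correction that Attains the Bound

Consider a cell with $n_1\ge1$ respondents, and put $N=\lfloor(n_1+1)/2\rfloor$. Let $Z=(Z_1,\dots,Z_N)$ be the ordered follow-up outcomes of the first $N$ respondents. Use the baseline outcomes of the next $N-1$ respondents as a comparison sample. The *position* $\ell_i\in\{1,\dots,N\}$ of attritor $i$ is one plus the number of comparison outcomes below $Y_{0i}$. A split-sample version of GHKO's correction would impute $Z_{\ell_i}$.

To describe the bias of that imputation, define
$$b_l(u)=N\binom{N-1}{l-1}u^{l-1}(1-u)^{N-l},\qquad (Tf)_l=\int_0^1b_lf,\qquad l=1,\dots,N.$$
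Give $\mathbb R^N$ the inner product $\langle x,y\rangle=N^{-1}\sum_l x_ly_l$ and the associated norm $\|\cdot\|$. Let $P_0,P_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, and let $q_j$ and $w_j$ be the coefficients of $Q$ and $w$ in this basis. Set
$$\lambda_j=\prod_{i=1}^j\frac{N-i}{N+i}\quad(j<N),\qquad\lambda_j=0\quad(j\ge N).$$

**Lemma 1.** *The vectors $e_j=TP_j/\sqrt{\lambda_j}$, $0\le j<N$, form an orthonormal basis of $\mathbb R^N$. For $J<N$, define*
$$A_Jx=x+\sum_{j\le J}(\lambda_j^{-1}-1)\langle x,e_j\rangle e_j.$$
*Under Assumptions 1 and 2, conditional on the response indicators,*
$$E[(A_JZ)_{\ell_i}]-\int_0^1Qw=-\sum_{j>J}(1-\lambda_j)\,q_jw_j.\tag{4}$$

The first assertion is classical (Derriennic, 1981). Equation (4) shows that estimating ranks shrinks the $j$th term of $\int Qw=\sum_jq_jw_j$ by the factor $\lambda_j$. The matrix $A_J$ reverses this shrinkage up to degree $J$. The remaining bias is zero if either $Q$ or $w$ is a polynomial of degree at most $J$.

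**Example 2.** With three respondents, $N=2$ and $\lambda_1=1/3$. Take $J=1$. An attritor whose baseline outcome lies below the single comparison outcome receives $2Z_1-Z_2$. Any other attritor receives $2Z_2-Z_1$. If $Q=\mathrm{id}$, the expected imputation at baseline rank $u$ is exactly $u$. Without the modification it is $(1+u)/3$. $\square$

Reversing the shrinkage amplifies noise. We therefore fix a limit $\Lambda>1$ and let $J$ be the largest $j$ with $\lambda_j\ge1/\Lambda$. The estimator is
$$\hat\theta=\frac1K\sum_k(\hat\theta_{1k}-\hat\theta_{0k}),\qquad\hat\theta_{dk}=\frac1m\Big\{\sum_{i:R_i=1}Y_{1i}+\sum_{i:R_i=0}(A_JZ)_{\ell_i}\Big\},$$
with $\hat\theta_{dk}=0$ in a cell without respondents.

**Proposition 2** (Upper Bound). *Fix $0<\gamma\le1/(8+8s)$ and set $\Lambda=(eK)^\gamma$. There is $C$, depending only on $\alpha,\beta,B,\delta,\gamma$, such that for all $m,K\ge1$,*
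$$\sup_{\mathcal P}\{E(\hat\theta-\theta)^2\}^{1/2}\le C\,r(m,K).$$

Tuning requires only an upper bound on $s$. The two propositions together give the following result.

**Corollary 1** (Minimax Rate). *$\mathcal R(m,K)\asymp r(m,K)$, uniformly in $m$ and $K$. Along any sequence of designs with $n=2mK\to\infty$:*

1. *$\mathcal R\to0$ if and only if $m\to\infty$.*
2. *If $s=0$, then $\mathcal R=O(n^{-1/2})$ if and only if $K=O(1)$.*
3. *If $s>0$, then $\mathcal R=O(n^{-1/2})$ if and only if $K=O(n^{s/(1+s)}\log n)$.*

Only the sum $\alpha+\beta$ enters the rate. Smoothness of the outcome model can thus substitute one for one for smoothness of the response model.

**Remark 1** (Confidence Intervals). By Markov's inequality, $\hat\theta\pm4Cr(m,K)$ has coverage above 90% throughout $\mathcal P$. Conversely, the proof of Proposition 1 produces two laws for the data whose total variation distance is at most $1/4$ and whose ATEs differ by order $r(m,K)$. Under either law, an interval with uniform 90% coverage contains both ATEs with probability at least $0.55$. Hence $r(m,K)$ is also the optimal order of worst-case expected length.

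## 3 Comparison with Existing Corrections

### 3.1 The Stratum-by-Stratum CiC Correction

The sample analog of GHKO's formula imputes $\hat F_1^{-1}(\hat F_0(Y_{0i}))$, where $\hat F_t$ is the empirical distribution of $Y_t$ among all respondents in the cell. We take $\hat F_1^{-1}(0)$ to be the smallest follow-up outcome, and impute zero if there are no respondents. Call the resulting ATE estimator $\hat\theta^{\rm plug}$.

**Proposition 3** (Bias of the Plug-in Correction). *For all $m,K\ge1$,*
$$\sup_{\mathcal P}|E\hat\theta^{\rm plug}-\theta|\ge c\,m^{-\min(2,\,1+s)/2}.$$

This is an incidental parameter bias, and it does not fall as strata are added. The table summarizes what it implies for uniform root-$n$ estimation.

| Smoothness | Necessary for the plug-in correction | Necessary for any estimator, and sufficient for $\hat\theta$ |
|---|---|---|
| $s=0$ | $K=O(1)$ | $K=O(1)$ |
| $0<s\le1$ | $K=O(n^{s/(1+s)})$ | $K=O(n^{s/(1+s)}\log n)$ |
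| $s>1$ | $K=O(n^{1/2})$ | $K=O(n^{s/(1+s)}\log n)$ |

The gain is larger when strata are very numerous. Once $\log K\ge m$, the minimax error is of order $m^{-1-s}$. For $s=0$, this is $1/m$, against at least $1/\sqrt m$ for the plug-in correction.

### 3.2 Inverse Probability Weighting

Suppose instead that outcomes are missing at random given $Y_0$ within each cell, with known response probabilities bounded away from zero. For bounded outcomes, inverse probability weighting is then unbiased with variance $O(1/n)$, even when $m=1$. Under CiC, Proposition 1 shows that knowing the response mechanism does not improve the rate at all. Response depends on $U_1$, which cannot be recovered from $Y_1$ without the stratum's outcome function.

The two models meet when $U_0=U_1$, a case that GHKO discuss. Then $Y_1$ is a function of $Y_0$ within each cell, and weighting by known response probabilities attains the root-$n$ rate. The restriction $\tau>0$ in Proposition 1 therefore cannot be dropped. Any fixed positive allowance for rank mobility restores the full lower bound, with a constant that depends on that allowance.

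## 4 Conclusion

Applying the CiC attrition correction within strata permits unrestricted differences across strata, at a statistical cost given exactly by (1). Part of the bias of the usual correction can be removed by a linear adjustment to the imputed values. The rest cannot be removed by any estimator, even with full knowledge of the response mechanism. Our results concern balanced strata, continuous bounded outcomes and worst-case rates. We have not optimized the constants or studied the new estimator numerically.

## Appendix: Proofs

We use two standard results.

- **Jackson's theorem** (DeVore and Lorentz, 1993, Chapter 7). For $\nu\ge0$ and $J\ge0$, some polynomial of degree at most $J$ is uniformly within $C_\nu\|f\|_\nu(J+1)^{-\nu}$ of $f$.
- **The DKW inequality** (Massart, 1990). The empirical distribution function $\hat F$ of $N$ independent uniforms satisfies $P(\sup|\hat F-\mathrm{id}|>x)\le2e^{-2Nx^2}$.

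### Proof of Proposition 1

*Step 1: Example 1 belongs to $\mathcal P$.* Let $\Gamma_\eta=(\mathrm{id}+\eta H)^{-1}$. Choose $\eta_0\le h/16$ small and consider $|\eta|\le\eta_0$. Then $\Gamma_\eta$ is smooth in $(\eta,u)$, is increasing, and maps each block onto itself. Also $\|\Gamma_\eta-\mathrm{id}\|_{1+\alpha}\le C|\eta|$.

Since $H=1$ on the support of $\phi$, we have $\Gamma_\eta(v+\eta)=v$ on that support. Because $\Gamma_\eta$ is a bijection, it follows that
$$Q_\eta(u)=\Gamma_\eta(u)+\phi(u-\eta).$$
Uniformly in $\omega\ge1$, we have $\|\phi\|_{1+\alpha}\le Ca$ and $\|\psi\|_\beta\le Ca$. For small $a$ and $\eta_0$, therefore, $\|Q_\eta\|_{1+\alpha}\le2$, $\|w\|_\beta\le2$, and $Q_\eta'$ and $w$ lie in $[1/2,3/2]$.

The function $\psi$ is odd about $u_0$, so $w$ integrates to $h$ over every block. Both $U_0$ and $U_1$ are thus uniform among respondents and have density $w$ among attritors. In particular, $V_t=U_t$. Assumptions 1 and 2 and the properties listed in part 1 follow.

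*Step 2: the treatment effect.* The unconditional density of $U_1$ is $1+\delta\psi$, so the stratum's effect is $\int(Q_\eta-\mathrm{id})(1+\delta\psi)$. Three of its four terms vanish:

- $\int(\Gamma_\eta-\mathrm{id})=-\eta\int H=0$.
- $\int\phi(u-\eta)\,du=0$, because $\phi$ is odd about $u_0$.
- $\int(\Gamma_\eta-\mathrm{id})\psi=-\eta\int\psi=0$, because $\Gamma_\eta(u)=u-\eta$ on the support of $\psi$.

On the support of $\psi$ we also have $\chi_1(u-\eta)=1$. The remaining term is
$$\delta a^2\omega^{-1-s}\int\chi_2(u)\sin\{\omega(u-u_0-\eta)\}\sin\{\omega(u-u_0)\}\,du=\delta a^2\kappa_\omega\omega^{-1-s}\cos(\omega\eta),$$
where $\kappa_\omega=\int\chi_2(u)\sin^2\{\omega(u-u_0)\}\,du$. The mixed sine-cosine integral vanishes by symmetry. The function $\kappa_\omega$ is positive, continuous, and tends to $\frac12\int\chi_2$ as $\omega\to\infty$. It is therefore bounded below on $\omega\ge1$, which proves (3).

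*Step 3: the likelihood.* Only treated respondents carry information about $\eta$. For them, let $W=(\mathrm{id}+\phi)^{-1}(Y_1)=\Gamma_\eta(U_1)$. Given $Y_0$, the variable $W$ has density $h^{-1}\{1+\eta H'\}$ on the block containing $Y_0$.

Relative to $\eta=0$, a treated unit thus has likelihood ratio $1+\eta\zeta$, where $\zeta=H'(W)$ for respondents and $\zeta=0$ for attritors. Under $\eta=0$, $E_0\zeta=0$ and $E_0\zeta^2\le\bar H$, where $\bar H=\sup|H'|^2$.

*Step 4: two priors.* Let $L$ be an even integer with $2\le L\le3m$. Set
$$\Delta=c_0\sqrt{L/m},\qquad\omega=\frac{\pi L}{2\Delta}=\frac{\pi\sqrt{Lm}}{2c_0}.$$
Choose $c_0\le1$ so that $\sqrt3c_0\le\eta_0$ and $e\bar Hc_0^2\le e^{-4}$.

Let $X$ be $\mathrm{Binomial}(L,1/2)$ and put $\eta=\pi(X-L/2)/\omega$, so that $|\eta|\le\Delta\le\eta_0$. Let $\nu_+$ and $\nu_-$ be the laws of $\eta$ given that $X-L/2$ is even and odd, respectively. By (3), the stratum's effect equals $\pm\varepsilon(\omega)$ under $\nu_\pm$.

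For every polynomial $f$ of degree below $L$, $\sum_x(-1)^x\binom Lxf(x)=0$. Each parity has probability $1/2$. Hence $\nu_+$ and $\nu_-$ have the same moments of all orders below $L$.

The likelihood ratio of one stratum's data under $\nu_\pm$ is
$$p_\pm=\int\prod_{i=1}^m(1+\eta\zeta_i)\,d\nu_\pm(\eta).$$
Expand the product. The terms $\prod_{i\in I}\zeta_i$ are orthogonal across subsets $I$ under $\eta=0$. Using $\binom ml\le(em/L)^l$ for $l\ge L$, we obtain
$$E_0(p_+-p_-)^2\le4\sum_{l=L}^m\binom ml(\bar H\Delta^2)^l\le4\sum_{l\ge L}e^{-4l}\le5e^{-4L}.$$
If $L>m$, the first sum is empty and $p_+=p_-$. Taking $L$ to be the smallest even integer above $m$ proves part 2.

*Step 5: the risk bound.* Now let $L$ be the smallest even integer above $\min(m,\log(eK))$. It is at most three times this minimum. Draw $\eta$ independently across strata from $\nu_+$ or from $\nu_-$.

If $L>m$, the two laws of the full data coincide. Otherwise $L>\log(eK)$, and their total variation distance is at most $K\cdot\frac12\sqrt5\,e^{-2L}<1/4$. The ATE equals $\varepsilon(\omega)$ under one law and $-\varepsilon(\omega)$ under the other. Under one of them, any estimator therefore errs by at least $\varepsilon(\omega)$ with probability at least $3/8$. Since $\omega^2\asymp m\min(m,\log(eK))$, this gives the second term of (1).

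For the first term, set $a=0$ and replace $H$ by $\chi_1$. Compare $\eta=0$ in all strata with $\eta=c_1/\sqrt{mK}$ in all strata. The ATEs differ by $\eta\int\chi_1$. By Step 3, the chi-squared divergence is at most $(1+C\eta^2)^{mK}-1$. For small $c_1$ this is at most $1/4$, and so is the total variation distance. The same testing argument applies. Taking the larger of the two bounds proves part 1. $\square$

### Proof of Lemma 1

The adjoint of $T$ is $T^*x=N^{-1}\sum_lx_lb_l$. The moments of the beta distribution give
$$(Tu^j)_l=\frac{l(l+1)\cdots(l+j-1)}{(N+1)\cdots(N+j)}.$$
The factorial moments of the binomial distribution show that $T^*$ maps the vector with entries $(l-1)\cdots(l-j)$ to $(N-1)\cdots(N-j)u^j$.

Thus $T^*T$ maps polynomials of degree $j<N$ to polynomials of degree $j$, and multiplies the leading coefficient by $\lambda_j$. Since $T^*T$ is self-adjoint, $T^*TP_j=\lambda_jP_j$. This proves that the $e_j$ are orthonormal. For $j\ge N$ we have $TP_j=0$, because each $b_l$ has degree $N-1$.

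Condition on the response indicators. The vector $Z$ and the position $\ell_i$ are computed from different units, so they are independent. The $l$th of $N$ uniform order statistics has density $b_l$, so $EZ=TQ$. Also $P(\ell_i=l\mid V_{0i}=u)=b_l(u)/N$. Hence
$$E(A_JZ)_{\ell_i}=\langle Tw,A_JTQ\rangle=\sum_{j\le J}q_jw_j+\sum_{j>J}\lambda_jq_jw_j.$$
Subtracting $\int Qw=\sum_jq_jw_j$ gives (4). $\square$

### An Auxiliary Lemma

Let $M=TT^*$. Its entries are $M_{ll'}=N^{-1}\int b_lb_{l'}$. It is symmetric and doubly stochastic, with eigenvectors $e_j$ and eigenvalues $\lambda_j\in(0,1]$.

Let $(X,X')$ be independent of the data, with $P(X=l,X'=l')=M_{ll'}/N$. Equivalently, draw $u$ uniformly and let $X-1$ and $X'-1$ be independent $\mathrm{Binomial}(N-1,u)$. Given $u$, the difference $X-X'$ is a sum of $N-1$ independent symmetric variables bounded by one. Hence $E|X-X'|^4\le3N^2$ and $E|X-X'|^2\le N$. For $x\in\mathbb R^N$, define
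$$\mathcal E(x)=\langle x,(I-M)x\rangle=\tfrac12E(x_X-x_{X'})^2.$$
Since $0\le I-M\le I$, we have $\|(I-M)x\|^2\le\mathcal E(x)$.

**Lemma 2.** *Let $\alpha'=\min(\alpha,1/2)$, $\beta'=\min(\beta,1)$ and $\bar w_l=w(l/N)$. Conditional on the response indicators,*
$$E\,\mathcal E(Z)\le CN^{-1},\qquad\mathcal E(\bar w)\le CN^{-\beta'},\qquad E\|(I-M)Z\|^2\le CN^{-1-\alpha'}.$$

*Proof.* Write $Z_l=Q(O_l)$, where $O=(O_1,\dots,O_N)$ are uniform order statistics. For $g=|l-l'|\ge1$, the gap $|O_l-O_{l'}|$ is $\mathrm{Beta}(g,N+1-g)$. Its variance is at most $g/N^2$, and its fourth moment is at most $24g^4/N^4$. Therefore
$$E|O_X-O_{X'}|^4\le72N^{-2}.\tag{5}$$
The first bound follows because $Q$ is Lipschitz. The second follows from $|\bar w_X-\bar w_{X'}|\le2B|(X-X')/N|^{\beta'}$. For $\alpha=0$, the third follows from the first.

For $\alpha>0$, a Taylor expansion gives
$$|((I-M)Z)_l|\le B|((I-M)O)_l|+B\sum_{l'}M_{ll'}|O_l-O_{l'}|^{1+\alpha'}.$$
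By Jensen's inequality and (5), the last term contributes at most $CN^{-1-\alpha'}$ to the expected squared norm.

For the first term, note that $EO=T\,\mathrm{id}$ lies in the span of $e_0$ and $e_1$, and that $1-\lambda_1=2/(N+1)$. Thus
$$E\|(I-M)O\|^2\le\frac4{N^2}+E\,\mathcal E(O-EO)\le\frac4{N^2}+\frac{E|X-X'|}{2N^2}\le CN^{-3/2}.$$
Since $\alpha'\le1/2$, this completes the proof. $\square$

### Proof of Proposition 2

Fix a cell. By Hoeffding's inequality, $n_1\ge(1-\delta)m/2$ except on an event of probability at most $e^{-cm}$. Outside that event, $N\ge(1-\delta)m/4$.

*Step 1: bias.* For $j\le N/2$,
$$\lambda_j^{-1}=\prod_{i\le j}\Big(1+\frac{2i}{N-i}\Big)\le e^{4j^2/N}.$$
It follows that $J+1>\frac12\min(N,\sqrt{N\log\Lambda})$. By the Cauchy–Schwarz inequality and Jackson's theorem, the right side of (4) is at most
$$\Big(\sum_{j>J}q_j^2\Big)^{1/2}\Big(\sum_{j>J}w_j^2\Big)^{1/2}\le C(J+1)^{-1-s}$$
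in absolute value. The conditional bias is bounded on the exceptional event, including when $n_1=0$. Averaging over the response indicators and using (2), we obtain
$$|E\hat\theta_{dk}-\theta_{dk}|\le C\{m\min(m,\log\Lambda)\}^{-(1+s)/2}.\tag{6}$$

*Step 2: the unmodified imputation.* Let
$$\theta^*=\frac1m\sum_i\{R_iY_{1i}+(1-R_i)Q(V_{0i})\}.$$
This is an average of bounded i.i.d. variables with mean $\theta_{dk}$, so its variance is at most $B^2/m$. When $n_1=0$, $|\hat\theta_{dk}-\theta^*|\le B$. When $n_1\ge1$, put $x=(A_J-I)Z$ and write
$$\hat\theta_{dk}-\theta^*=\frac1m\sum_{i:R_i=0}\{Z_{\ell_i}-Q(V_{0i})\}+\Xi,\qquad\Xi=\frac1m\sum_{i:R_i=0}x_{\ell_i}.$$

In the rest of this step and in Step 3, we condition on the response indicators. The $N-1$ comparison ranks divide $[0,1]$ into intervals $\mathcal I_1,\dots,\mathcal I_N$, with lengths $D_1,\dots,D_N$. Let
$$\varrho_0=\max_l\sup_{u\in\mathcal I_l}|u-l/N|,\qquad\varrho_1=\max_l|O_l-l/N|.$$
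By the DKW inequality, both have fourth moment at most $CN^{-2}$. Since $|Z_{\ell_i}-Q(V_{0i})|\le B(\varrho_0+\varrho_1)$, the first term in $\hat\theta_{dk}-\theta^*$ has second moment at most $C/N$.

*Step 3: the modification.* Given the comparison sample, the attritors' positions are i.i.d. with probabilities $p_l=\int_{\mathcal I_l}w\le BD_l$. They are independent of $Z$. Since $ED_l=1/N$,
$$E[\Xi^2\mid Z]\le E\Big[\Big(\sum_lx_lp_l\Big)^2\,\Big|\,Z\Big]+\frac Bm\|x\|^2.$$

Write $p_l=\bar w_lD_l+\xi_l$, where $|\xi_l|\le2BD_l\varrho_0^{\beta'}$. Since $ED_l^4\le24N^{-4}$, the Cauchy–Schwarz inequality gives $E\xi_l^2\le CN^{-2-\beta'}$. Therefore $\sum_lx_l\xi_l$ has conditional second moment at most $CN^{-\beta'}\|x\|^2$.

The vector $(D_l)$ is $\mathrm{Dirichlet}(1,\dots,1)$. Hence $\sum_lx_l\bar w_lD_l$ has conditional mean $\langle x,\bar w\rangle$ and conditional variance at most $B^2\|x\|^2/(N+1)$. Combining these bounds,
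$$E[\Xi^2\mid Z]\le C\{\langle x,\bar w\rangle^2+N^{-\beta'}\|x\|^2\}.$$

Now $x=\sum_{j\le J}\lambda_j^{-1}(1-\lambda_j)\langle Z,e_j\rangle e_j$, and $\lambda_j^{-1}\le\Lambda$ for $j\le J$. This gives
$$\|x\|\le\Lambda\|(I-M)Z\|,\qquad\langle x,\bar w\rangle^2\le\min\{B^2\|x\|^2,\ \Lambda^2\mathcal E(Z)\mathcal E(\bar w)\}.$$
By Lemma 2, $E\Xi^2\le C\Lambda^2N^{-1-\max(\alpha',\beta')}$. Note that $\max(\alpha',\beta')\ge\sigma$, where $\sigma=\min(s,1)/2$. Averaging over the response indicators, we conclude that
$$\operatorname{Var}(\hat\theta_{dk})\le Cm^{-1}+C\Lambda^2m^{-1-\sigma}.\tag{7}$$

*Step 4: combining cells.* Cells are independent and $\log\Lambda=\gamma\log(eK)$. By (6) and (7),
$$E(\hat\theta-\theta)^2\le Cr(m,K)^2+C\Lambda^2m^{-1-\sigma}/K.$$
If $\Lambda^2\le m^\sigma$, the last term is at most $C/(mK)$.

Otherwise $m^s\le\Lambda^{4\max(s,1)}$. This is trivial for $s=0$, and for $s>0$ it follows from $s/\sigma=2\max(s,1)$. Since $\gamma(6+4s)\le3/4$, we then have
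$$\frac{\Lambda^2m^{-1-\sigma}}K\le\frac{\Lambda^{6+4s}}{Km^{1+s}}\le\frac C{K^{1/4}m^{1+s}}\le\frac C{\{m\log(eK)\}^{1+s}}.$$
In both cases the last term is at most $Cr(m,K)^2$. $\square$

### Proof of Corollary 1

The rate follows from Propositions 1 and 2, and part 1 is immediate from (1). The root-$n$ rate holds exactly when
$$mK=O\big(\{m\min(m,\log(eK))\}^{1+s}\big).\tag{8}$$
For $s=0$, this says that $K$ is bounded.

Let $s>0$. Condition (8) implies $K=O(m^{1+2s})$. The condition $K=O(n^{s/(1+s)}\log n)$ implies that $m$ grows polynomially in $n$. Under either one, the minimum in (8) is eventually $\log(eK)$. Substituting $m=n/(2K)$ then turns (8) into $K/\log(eK)=O(n^{s/(1+s)})$. This is equivalent to $K=O(n^{s/(1+s)}\log n)$. $\square$

### Proof of Proposition 3

Use the latent distribution of Example 1 with $h=1$, so that $U_0$ and $U_1$ are independent given $R$. Let all strata be identical, with control outcome function $\mathrm{id}$ and treated outcome function $\mathrm{id}+f$.

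In this proof, $N$ denotes the total number of respondents in a cell. An attritor with baseline rank $u$ receives the order statistic of index $\max(j,1)$, where $j$ is $\mathrm{Binomial}(N,u)$ and independent of the follow-up outcomes. By linearity in the outcome function, the bias of $\hat\theta^{\rm plug}$ is
$$\mathcal B(f,w)=E[(1-N/m)\,\mathcal B_N(f,w)],\qquad\mathcal B_N(f,w)=\int w(u)\,E\big[f(O_{\max(j,1)})\big]\,du-\int fw.$$
The first integral is zero when $N=0$. The form $\mathcal B$ is bilinear. When $u$ is uniform, $j$ is uniform on $\{0,\dots,N\}$.

First take $w=1$ and $f=-\mathrm{id}/2$. Since $EO_l=l/(N+1)$, we find
$$\mathcal B_N=\frac{N-1}{4(N+1)^2}\quad(N\ge1),\qquad\mathcal B_0=\frac14.$$
These values are nonnegative, and they are at least $c/m$ unless $N=1$. The expectation $E[(1-N/m)1\{N\ne1\}]$ is positive for each $m$ and tends to $\delta$. Hence $\mathcal B\ge c/m$.

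Next take $f=\phi$ and $w=1\pm\psi$. For one of the two signs, the absolute bias is at least $|\mathcal B(\phi,\psi)|$. Let $\Phi(u)=\int_0^u\phi$. It vanishes at zero and one, and integration by parts gives $\sup|\Phi|\le C\omega^{-2-\alpha}$. Each $b_l$ is unimodal, so Stirling's formula yields
$$|E\phi(O_l)|=\Big|\int\Phi\,b_l'\Big|\le2\sup|\Phi|\,\max_u b_l(u)\le\frac{C\omega^{-2-\alpha}N}{\sqrt{\min(l,N+1-l)}}.$$
Use $|\psi|\le a\omega^{-\beta}$ and average over the uniform index $j$. The first integral in $\mathcal B_N(\phi,\psi)$ is then at most $C\omega^{-2-s}\sqrt m$ in absolute value. The second equals $a^2\kappa_\omega\omega^{-1-s}$.

Take $\omega$ to be a sufficiently large constant multiple of $\sqrt m$. Then $\mathcal B_N(\phi,\psi)\le-cm^{-(1+s)/2}$ for every $N\le m$. Since $E(1-N/m)=\delta$, we obtain $|\mathcal B(\phi,\psi)|\ge cm^{-(1+s)/2}$. The larger of the two bounds is the one claimed. $\square$
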